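# Nearly Tight Query and Communication Bounds for Reny's Weakly Sequentially Rational Equilibrium on Two-Player Binary Game Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Reny's (1992) weakly sequentially rational equilibrium (WSRE) lies between Nash equilibrium and sequential equilibrium. Cao and Dang (2025) compute it with path-following methods that use every payoff of the game. This paper determines, up to polylogarithmic factors, how much of this information any method needs in two-player general-sum games of perfect information on complete binary trees with alternating moves and no chance. Let $m$ be the number of terminal histories and $\alpha=\log_2\frac{1+\sqrt{33}}4=0.7537\ldots$. Finding a WSRE outcome takes $\Omega(m^\alpha)$ randomized payoff queries, and at least $m^\alpha/\mathrm{polylog}(m)$ bits of communication when each player knows only her own payoffs. These bounds extend to $\varepsilon$-perfect $\gamma$-WSRE when $\gamma\sqrt m$ and $\varepsilon\log m$ are below explicit constants. The exponent is attained: we construct a pure WSRE from four zero-sum games and compute it with $O(m^\alpha\log m)$ expected queries or $O(m^\alpha)$ expected bits. On the same trees, a Nash outcome needs at most $\log_2m$ bits, whereas finding a sequential equilibrium outcome, finding a WSRE outcome deterministically, and recognizing a WSRE outcome each cost $\Omega(m)$ in both models.

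## 1 Introduction

A Nash equilibrium of an extensive-form game may rest on threats that no player would carry out. Sequential equilibrium, due to Kreps and Wilson [12], excludes such threats by requiring optimal play at every information set. Reny [15] keeps this requirement only where a player's own strategy can take her. His weakly sequentially rational equilibrium (WSRE) thus requires threats to be credible but leaves a deviator's later conduct unrestricted. Reny derives its existence from Selten's [18] normal-form perfect equilibrium, and Govindan and Wilson [9] build their definition of forward induction on it.

Cao and Dang [5] characterize WSRE through $\varepsilon$-perfect $\gamma$-WSRE and develop path-following methods to compute it. Their systems of equations involve the payoffs at all terminal histories. Since every sequential equilibrium is already a WSRE, it is natural to ask how much a method designed for WSRE could save. We measure the saving by the number of payoffs that must be read and by the number of bits that privately informed players must exchange.

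For zero-sum trees the answer is classical. The randomized pruning of Snir [19] reads $O(m^\alpha)$ of the $m$ leaves of a binary AND–OR tree. Saks and Wigderson [16] and Santha [17] prove that this is optimal, and Göös and Jayram [8] obtain the same exponent for communication. Takizawa [20] computes optimal moves in zero-sum games at all positions that one optimal player can reach, which is the region relevant to WSRE, and bounds the cost under ideal move ordering. General-sum trees behave differently. Korf [11] shows that deep pruning fails for multi-player backward induction, and Conitzer and Sandholm [6] give linear communication bounds for backward induction. We know of no earlier sublinear method for WSRE in general-sum trees, and of no communication bound separating it from Nash equilibrium.

Table 1 summarizes the bounds. Its second row is the main result.

**Table 1.** Two players alternating on a complete binary tree with $m$ leaves, perfect information and no chance. Procedures are randomized except in the third row, and $c$ is an absolute constant.

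| Task | Queries | Bits |
|---|---|---|
| Find a Nash outcome | $\Theta(m^\alpha)$ | at most $\log_2m$ |
| **Find a WSRE outcome** | $\Omega(m^\alpha)$, $O(m^\alpha\log m)$ | $\Omega(m^\alpha/\log^cm)$, $O(m^\alpha)$ |
| Find a WSRE outcome deterministically | $\Theta(m)$ | $\Theta(m)$ |
| Find a sequential equilibrium outcome | $\Theta(m)$ | $\Theta(m)$ |
| Recognize a WSRE outcome | $\Theta(m)$ | $\Omega(m)$ |

The lower bounds apply to every method that covers these games, and hence to any improvement of the methods in [5]. Those in the second row are reductions from [17] and [8]. The Nash and sequential rows use standard arguments and are included for comparison.

The main new construction is the one that attains the exponent. It starts from the familiar Nash equilibrium in which players make maximin moves and punish deviations; see Thuijsman and Raghavan [21]. Those punishments need not be credible. In the work on admissibility of Berwanger [2] and Brenguier et al. [3], a risky move is justified by comparing the best payoff it could bring with a payoff the player could guarantee. Finding that best payoff may require reading a whole subtree. We instead test a risky move against one conjecture, namely that the opponent plays her own maximin strategy, and prove that enough threats pass this test to support an equilibrium.

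Section 2 gives the construction and Section 3 the lower bounds. Section 4 contains two examples. Section 5 turns the construction into algorithms and gives a sublinear query bound for any fixed number of players moving cyclically. Section 6 treats the neighboring solution concepts, and Section 7 concludes.

## 2 A Construction of WSRE through Four Zero-Sum Games

### 2.1 Preliminaries

All games are finite, have perfect information and have no chance moves. We write $Z$ for the set of terminal histories, $P(h)$ for the player who moves after $h$, $ha$ for the successor of $h$ under action $a$, and $u^i:Z\to\mathbb R$ for the payoff of player $i$. A game is *without ties* if every $u^i$ is injective. In two-player games, $i$ and $j$ always denote different players.

For a behavioral strategy profile $\beta$, let $u^i(\beta|h)$ be the expected payoff of $i$ when play starts at $h$. Let $\mathcal D^i(h|\beta)$ be the product of the probabilities of $i$'s own actions along $h$. Information sets are singletons, so beliefs play no role and the sequential equilibria are the subgame-perfect ones.

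**Definition 1 (WSRE, Reny [15]).** A profile $\beta$ is a WSRE if, whenever $P(h)=i$ and $\mathcal D^i(h|\beta)>0$, we have $u^i(\beta|h)\ge u^i(\beta'^i,\beta^{-i}|h)$ for every strategy $\beta'^i$.

Every WSRE is a Nash equilibrium, because $\mathcal D^i=1$ at the first moves of $i$. The *plan* of $i$ is the restriction of $\beta^i$ to histories with $\mathcal D^i(h|\beta)>0$. The plans determine the *outcome*, which is the induced distribution on $Z$.

Given an extra profile $\tilde\beta$, put
$$q^i(h)=u^i(\tilde\beta^i,\beta^{-i}|h),\qquad g(h,a)=\max_{a'}q^{P(h)}(ha')-q^{P(h)}(ha).$$

**Definition 2 ($(\varepsilon,\gamma)$-Solution, after Cao and Dang [5]).** For $\varepsilon,\gamma\ge0$, a profile $\beta$ is an $(\varepsilon,\gamma)$-solution if some $\tilde\beta$ satisfies, for all $h$ and $a$:

(i) if $\mathcal D^{P(h)}(h|\beta)\,g(h,a)>\gamma$, then $\beta_h(a)\le\varepsilon$;

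(ii) if $g(h,a)>\gamma$, then $\tilde\beta_h(a)=0$.

The $\varepsilon$-perfect $\gamma$-WSREs of [5] are the totally mixed $(\varepsilon,\gamma)$-solutions. Every WSRE is a $(0,0)$-solution, and hence an $(\varepsilon,\gamma)$-solution: take $\tilde\beta^i$ to be a best reply to $\beta^{-i}$ in every subgame.

### 2.2 The Construction

Consider a two-player game on any finite tree, with the actions at each history ordered. For $f:Z\to\mathbb R\cup\{+\infty\}$, define $\mathrm{val}^i[f]$ to equal $f$ on $Z$, the maximum over successors at histories of $i$, and the minimum over successors at histories of $j$. Along any path on which $i$ takes maximizing actions, $\mathrm{val}^i[f]$ is nondecreasing.

The first two zero-sum games give the values $v^i=\mathrm{val}^i[u^i]$. Let $\sigma$ be the pure profile that takes at each $h$ the first action maximizing $v^{P(h)}(ha)$.

Let $B^i$ be the set of $z\in Z$ having a prefix $h$ such that
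$$u^i(z)<v^i(h)\quad\text{and every move of $j$ on the path from $h$ to $z$ agrees with }\sigma.\tag{1}$$
Thus $z\in B^i$ means that $i$ gave up a guaranteed payoff and ended with less, while $j$ kept to $\sigma$. The other two zero-sum games make these histories useless as threats:
$$\hat u^j(z)=\begin{cases}+\infty&\text{if }z\in B^i,\\ u^j(z)&\text{otherwise,}\end{cases}\qquad \hat v^j=\mathrm{val}^j[\hat u^j].$$
Let $z^*$ be the terminal history reached by taking at each $h$ the first action maximizing $\hat v^{P(h)}(ha)$.

The infinite payoffs could in principle attract both players. The following lemma shows that they do not.

**Lemma 1.** *We have $B^1\cap B^2=\emptyset$, and $\hat v^i(h)\le u^i(z^*)$ for $i=1,2$ and every prefix $h$ of $z^*$.*

*Proof.* Suppose that $z\in B^1\cap B^2$, with witnesses $h_1$ and $h_2$ in (1). By symmetry, assume that $h_1$ is a prefix of $h_2$. Player 2 follows $\sigma$ from $h_1$ to $z$, and therefore from $h_2$ to $z$. This gives $u^2(z)\ge v^2(h_2)$, a contradiction.

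Both $\hat v^1$ and $\hat v^2$ are nondecreasing along $z^*$, and $\hat u^i\ge u^i$. Hence, for every prefix $h$ of $z^*$,
$$v^i(h)\le\hat v^i(h)\le\hat u^i(z^*).\tag{2}$$
If $z^*\in B^i$, then $z^*\notin B^j$, so $\hat u^i(z^*)=u^i(z^*)$ and (2) contradicts (1). Thus $z^*$ belongs to neither set, and (2) is the required inequality. ∎

An *exit of $j$* is a history $e=ha$ such that $h$ is a prefix of $z^*$, $P(h)=j$, and $e$ is not a prefix of $z^*$. A *threat at $e$* is a subtree $T_e$ rooted at $e$ with three properties:

- it keeps all successors of its histories of $j$;
- it keeps exactly one successor of each of its histories of $i$;
- every $z\in T_e\cap Z$ satisfies $\hat u^j(z)\le u^j(z^*)$.

By Lemma 1, $\hat v^j(e)\le\hat v^j(h)\le u^j(z^*)$, so a threat exists at every exit. Choose any one at each exit, and define a pure profile $\beta^*$ as follows.

(a) At the proper prefixes of $z^*$, the players move toward $z^*$.

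(b) Inside $T_e$, where $e$ is an exit of $j$, player $i$ stays in $T_e$ and player $j$ follows $\sigma$.

(c) After such an $e$ but outside $T_e$, player $j$ takes an action minimizing $v^i$ and player $i$ follows $\sigma$.

**Theorem 1.** *In every finite two-player game of perfect information without chance, $\beta^*$ is a pure WSRE with outcome $z^*$.*

*Proof.* Let $P(h)=i$ and $\mathcal D^i(h|\beta^*)>0$. Then $h$ does not extend an exit of $i$. If it extends an exit $e$ of $j$, it lies in $T_e$, since a path can leave $T_e$ only through an action of $i$ that $\beta^*$ does not take. It suffices to consider pure deviations in the two remaining cases.

**Case (1).** The history $h$ is a prefix of $z^*$. A deviation that does not end at $z^*$ passes through an exit $e$ of $i$. Player $j$ then keeps play in $T_e$, so it ends at some $z$ with $u^i(z)\le\hat u^i(z)\le u^i(z^*)$.

**Case (2).** We have $h\in T_e$ for an exit $e$ of $j$. Starting at $h$, the profile $\beta^*$ leads to some $z\in T_e$, and $j$ follows $\sigma$ along the way. Since $\hat u^j(z)$ is finite, $z\notin B^i$. Therefore
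$$u^i(z)\ge v^i(h')\quad\text{for every $h'$ on the path from $h$ to $z$.}$$
A deviation of $i$ that leaves this path at $h'$ enters a history $h'a\notin T_e$. By rule (c), it pays her at most $v^i(h'a)\le v^i(h')\le u^i(z)$. ∎

## 3 Lower Bounds for WSRE and $\varepsilon$-Perfect $\gamma$-WSRE

For even $d\ge6$, let $\mathcal T_d$ be the tree with $Z=\{0,1\}^d$ in which players 1 and 2 alternate, player 1 first. Put
$$m=2^d,\qquad\lambda=\frac{1+\sqrt{33}}4,\qquad\alpha=\log_2\lambda,$$
so that $m^\alpha=\lambda^d$.

In the *query model*, reading the payoff vector of one terminal history costs one unit. In the *communication model*, player $i$ knows only $u^i$, the players share random bits, each transmitted bit costs one unit, and both players must learn the output. The cost of a procedure is its largest expected cost over all admissible games.

A procedure outputs a distribution $\pi$ on $Z$, possibly a point mass. We say that it *finds an outcome* of a solution concept if, in every admissible game, $\mathbb E\pi$ is within total variation distance $1/10$ of a mixture of outcomes of solutions. This weak requirement covers procedures that succeed with probability $9/10$, procedures that approximate an outcome, and procedures that only sample one play.

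Let $F_k$ be the read-once formula on the complete binary tree of even depth $k$, with alternating OR and AND gates and an OR gate at the root. Equivalently, $F_k$ is the recursive NAND function of depth $k$. We use three known bounds for randomized computation with error at most $1/3$.

- **Santha [17].** Evaluating $F_k$ takes $\Omega(\lambda^k)$ queries.
- **Göös and Jayram [8].** There is a constant $c$ such that, for some division of the variables between two parties, evaluating $F_k$ takes $\Omega(\lambda^k/k^c)$ bits.
- **Kalyanasundaram and Schnitger [10].** If two parties hold $y,y'\in\{0,1\}^r$, deciding whether $y_h=y'_h=1$ for some $h$ takes $\Omega(r)$ bits.

**Theorem 2.** *Let $0\le\gamma\le1/(60\sqrt m)$ and $0\le\varepsilon\le1/(20(d+1))$. Finding an outcome of an $(\varepsilon,\gamma)$-solution on $\mathcal T_d$, with payoffs in $\{-1,0,1\}$, takes $\Omega(m^\alpha)$ queries and $\Omega(m^\alpha/\log^cm)$ bits. A deterministic procedure costs at least $m/16$ in either model. In particular, these bounds hold for WSRE and for $\varepsilon$-perfect $\gamma$-WSRE. For WSRE they also hold in the class of games without ties.*

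*Proof.* **Step 1: The game.** Let $k=d-2$. Index the variables $x_h$ of $F_k$ by the histories $h$ of length $k$, and assign each variable to one player, its *owner*. Say that $h$ *favors* player 1 if $x_h=1$ and player 2 otherwise. Put $w=1$ if $F_k(x)=1$ and $w=2$ otherwise. Then player $w$ can force a history of length $k$ that favors her.

After $h$, each player moves once. Only the owner's move affects payoffs, and she either concedes or claims.

| Owner's move | Owner's payoff | Opponent's payoff |
|---|---|---|
| concede | $0$ | $1$ |
| claim, when $h$ favors her | $1$ | $0$ |
| claim, when it does not (a *false claim*) | $-1$ | $0$ |

Each $u^i$ depends only on the variables owned by $i$. The *declared winner* of a terminal history is the owner if she claims and her opponent otherwise. It can be read from the history without knowing $x$. We show that every $(\varepsilon,\gamma)$-solution $\beta$ declares $w$ the winner with probability at least $9/10$.

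**Step 2: Deviations gain little.** For any strategy $\beta'^j$,
$$\sum_{h:P(h)=i}\mathcal D^j(h|\beta')=1+2+\dots+2^{d/2-1}<\sqrt m.\tag{3}$$
For any strategy $\beta'^i$, summing the expected increments of $q^i$ along a play gives
$$u^i(\beta'^i,\beta^j|\emptyset)-q^i(\emptyset)=\sum_{h:P(h)=i}\mathcal D^i(h|\beta')\mathcal D^j(h|\beta)\sum_a\beta'_h(a)\big(q^i(ha)-q^i(h)\big),\tag{4}$$
because the expected increments at $j$'s histories vanish. By (ii), at every history of $i$,
$$-g(h,a)\le q^i(ha)-q^i(h)\le\gamma.$$
Thus (4) is at most $\gamma d/2\le\gamma\sqrt m$.

At most one action at $h$ has $g(h,a)>0$, and $g\le2$. By (i), this action satisfies
$$\mathcal D^i(h|\beta)\beta_h(a)g(h,a)\le\gamma+2\varepsilon\mathcal D^i(h|\beta).$$
Player $i$ moves $d/2$ times on every play, so (3) shows that (4) is at least $-\gamma\sqrt m-\varepsilon d$ when $\beta'^i=\beta^i$. No deviation therefore gains more than $2\gamma\sqrt m+\varepsilon d$.

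**Step 3: False claims are rare against every strategy.** A false claim $a$ by player $i$ at $h$ has $g(h,a)=1$. Condition (i) gives
$$\mathcal D^i(h|\beta)\beta_h(a)\le\gamma+\varepsilon\mathcal D^i(h|\beta).$$
A play contains only one opportunity to claim. By (3), $\beta^i$ makes a false claim with probability at most $\gamma\sqrt m+\varepsilon$, whatever strategy $j$ uses.

Let $w$ force a history that favors her, and claim if she owns it. She receives $1$ unless her opponent claims falsely, in which case she receives $0$. Step 2 now yields
$$u^w(\beta|\emptyset)\ge1-3\gamma\sqrt m-(d+1)\varepsilon\ge9/10.$$
Her payoff is at most $1$, and it is $0$ when she is not the declared winner. This proves the assertion in Step 1.

**Step 4: Randomized procedures.** Sample a history from $\pi$ and read its declared winner. This gives $F_k(x)$ with probability at least $4/5$. Stopping the procedure at ten times its expected cost leaves success probability at least $7/10$. One query to $x$ answers a payoff query, and each party can form her payoff function from her own variables. The bounds of [17] and [8] apply.

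**Step 5: Deterministic procedures.** Here $\pi$ itself determines $F_k(x)$. Give the two inputs of each bottom AND gate to different players. Then $F_k=G(y\wedge y')$ for a read-once formula $G$ of depth $k-1$ whose bottom gates are ORs.

An OR of two variables has three monomials in its multilinear polynomial. Each further gate at least squares the number of monomials, since its inputs use disjoint variables and have no constant term. Hence $G$ has at least $3^{2^{k-2}}$ monomials. Distinct monomials are linearly independent, so this number is the rank of the matrix $(G(y\wedge y'))_{y,y'}$, as observed by Buhrman and de Wolf [4]. Deterministic communication is at least the binary logarithm of the rank [13], and thus at least $2^{k-2}=m/16$. One bit from the owner simulates a query, so the query bound follows.

**Step 6: Removing ties.** Put $\delta=1/(60\sqrt m)$. Add to the payoffs publicly known numbers in $[0,\delta]$, distinct across terminal histories. The new game has no ties, and every $g(h,a)$ changes by at most $\delta$. Its WSREs are therefore $(0,\delta)$-solutions of the original game, and Steps 4 and 5 apply. ∎

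Cao and Dang also use their characterization to identify all WSREs of small games. For that purpose, even randomization cannot save more than a constant factor in queries.

**Theorem 3.** *On $\mathcal T_d$, deciding with error at most $1/3$ whether $z_0=0\cdots0$ is the outcome of some WSRE takes $\Omega(m)$ bits and $\Omega(m)$ queries.*

*Proof.* Let players 1 and 2 hold vectors $y$ and $y'$ indexed by the $m/32$ histories $h$ of length $d-3$ that begin with $11$. Terminal histories beginning with $0$ pay $(1,0)$, and those beginning with $10$ pay $(2,1)$. Those beginning with $h11$ pay $(3-3y_h,\,2y'_h)$. All others pay $(0,0)$.

**Case (1).** Some $h$ has $y_h=y'_h=1$. Let the players move toward $h11$ at its nonempty proper prefixes and take action $0$ everywhere else. The outcome is $z_0$. Player 1 gets $0$ after any deviation at the root, and she is indifferent after the history $0$. At the nonempty prefixes of $h11$, player 2 receives her largest payoff. At all her other histories she is indifferent, because player 1 takes action $0$ at $h'1$ for every index $h'\ne h$. The profile is a WSRE.

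**Case (2).** No such $h$ exists. Let $\beta$ be a WSRE. Player 2 must be optimal at the history $1$. If she takes action $1$ there with positive probability, then $u^2(\beta|11)\ge1$. Play from $11$ then pays her $2$ with probability at least $1/2$. Each such terminal history pays player 1 the amount $3$, so $u^1(\beta|11)\ge3/2$. Whether or not player 2 takes that action, $u^1(\beta|1)\ge3/2$. Hence player 1 does not take action $0$ at the root.

The communication bound follows from [10]. Two bits simulate a query, which gives the query bound. ∎

## 4 Illustrative Examples

**Example 1.** Player 1 chooses $O$, which pays $(2,3)$, or $I$. After $I$, player 2 chooses $F$, which pays $(0,0)$, or $S$, which pays $(b,1)$, or $T$. After $T$, player 1 chooses $L$, which pays $(5,2)$, or $R$, which pays $(4,-1)$. For $b\in\{1,3\}$, the profile $\sigma$ takes $O$, $S$ and $L$, and $B^2=\{IF\}$. The backward induction outcome is $ITL$.

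**Case (1).** Let $b=3$. The usual Nash construction supports $O$ by the threat $F$, which our construction removes. Now $\hat v^1(I)=3>2$. Also $B^1=\{ITR\}$, so $\hat v^2(IT)=2$ and $z^*=ITL$.

**Case (2).** Let $b=1$. Then $\hat v^1(I)=1$ and $z^*=O$. The threat is $S$, and rule (c) prescribes $R$ after $T$. This WSRE has an outcome that no sequential equilibrium has.

**Example 2.** This example explains the restriction on $\gamma$ in Theorem 2. On $\mathcal T_d$, let the last action $0$ pay $(0,1)$ and the last action $1$ pay $(1,0)$. Let $\beta$ be uniform at all earlier moves and take the last action $0$ with probability $\varepsilon\in(0,1)$. Let $\tilde\beta$ always take $0$.

Then $g=0$ before the last move, while at the last move $g\le1$ and $\mathcal D^2=2/\sqrt m$. Thus $\beta$ is an $\varepsilon$-perfect $\gamma$-WSRE for every $\gamma\ge2/\sqrt m$. It pays player 2 only $\varepsilon$, although every Nash equilibrium pays her $1$. A tolerance of order $m^{-1/2}$ or smaller is therefore needed even to guarantee an outcome near a Nash outcome.

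## 5 Randomized Pruning Methods to Compute WSREs

### 5.1 A Method with the Optimal Exponent for Two Players

We use two standard procedures for a zero-sum value $\mathrm{val}=\mathrm{val}^i[f]$ on $\mathcal T_d$. The first is Snir's [19], and the second is a randomized form of Pearl's SCOUT [14].

**Test**$(h)$ decides a given comparison $\mathrm{val}(h)>\theta$ or $\mathrm{val}(h)\ge\theta$. It tests a uniformly chosen successor, and tests the other only if the answer is still open.

**Value**$(h)$ returns $\mathrm{val}(h)$ and the mover's first optimal action. It calls Value on a uniformly chosen successor. One Test on the other successor then decides whether that successor is the first optimal one. If so, Value is called on it as well.

At a terminal history, both procedures read $f$.

**Lemma 2.** *The expected number of calls made $t$ levels below $h$ is at most $1.2\lambda^t$ in a run of* Test$(h)$, *and at most $7\lambda^t$ in a run of* Value$(h)$.

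*Proof.* Let $W_t$ and $L_t$ be the worst-case expectations for Test when the answer is favorable and unfavorable to the mover, respectively. At terminal histories, define the mover by parity. An unfavorable answer requires two successors favorable to the next mover. A favorable answer requires one successor unfavorable to the next mover, and a favorable successor is tried first with probability at most $1/2$. Hence
$$W_0=L_0=1,\qquad L_t\le2W_{t-1},\qquad W_t\le L_{t-1}+\tfrac12W_{t-1}.$$
Since $\lambda^2=2+\lambda/2$, induction gives $W_t\le\lambda^t$ and $L_t\le2\lambda^{t-1}\le1.2\lambda^t$.

Value makes its second Value call with probability $1/2$. Its worst-case expectation therefore satisfies $V_0=1$ and $V_t\le\frac32V_{t-1}+1.2\lambda^{t-1}$. As $11.7<7\lambda$, we obtain $V_t\le7\lambda^t$. ∎

**Theorem 4.** *For arbitrary real payoffs on $\mathcal T_d$, the outcome and both plans of a pure WSRE can be computed without error using $O(m^\alpha\log m)$ expected queries. They can also be computed without error using $O(m^\alpha)$ expected bits.*

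*Proof.* Start at $h=\emptyset$ and repeat the following until $h$ is terminal, with $j=P(h)$.

1. Run Value$(h)$ for $\hat v^j$. This gives $\theta=\hat v^j(h)$ and the next action of $z^*$.
2. At the other successor $e$, run Test on the comparison $\hat v^j(e)>\theta$.
3. Move to the next prefix of $z^*$.

The test in step 2 answers no. Keep both successors at $j$'s histories and the successor that answered no at $i$'s histories. This gives a subtree whose terminal histories satisfy $\hat u^j\le\theta$, and it is a threat by Lemma 1. The path $z^*$ and these threats specify both plans of the WSRE in Theorem 1.

Call the recursive calls in steps 1 and 2 *outer calls*. By Lemma 2, their expected number at depth $t$ is
$$O\Big(\sum_{s\le t}\lambda^{t-s}\Big)=O(\lambda^t).\tag{5}$$
Before an outer call at a history, there has been one at each of its proper prefixes. It remains to supply $\hat u^j(z)$ when an outer call reaches $z\in Z$.

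**Queries.** At every outer call, at a history $h$ of depth $t$, first run Value$(h)$ for $v^1$ and for $v^2$ with fresh randomness. Record $v^1(h)$, $v^2(h)$ and, if $h$ is nonterminal, $\sigma(h)$. This takes at most $14\lambda^{d-t}$ expected queries. At a terminal history, the records at its prefixes decide (1), and so determine $\hat u^j$. By (5), the expected total is
$$\sum_{t=0}^dO(\lambda^t)\cdot14\lambda^{d-t}=O(d\lambda^d).$$

**Communication.** Each player $i$ computes $v^i$, and $\sigma$ at her own histories, without communication. Player $j$ conducts the runs for $\hat v^j$. She announces each descent and return in the recursion, the action $\sigma(h)$ at each visited history of her own, the answer of each Test, and the action chosen in step 1.

When a run reaches $z$, player $i$ knows $\sigma$ at all of $j$'s histories along $z$. She can therefore tell $j$, with one bit, whether $z\in B^i$. Then $j$ knows $\hat u^j(z)$. No payoff or threshold is transmitted, and both players can recover the threats from the announcements. Each outer call costs $O(1)$ bits, so (5) gives $O(\lambda^d)$ bits in total. ∎

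### 5.2 A Sublinear Method for Any Fixed Number of Players

The proof of Theorem 1 is specific to two players. A cruder argument shows that some pruning remains possible with more.

**Theorem 5.** *Let $n\ge2$ players move in cyclic order on the complete binary tree of depth $d$, where $2n$ divides $d$ and $m=2^d$. The plans of a pure WSRE can be computed without error using at most $m^{\alpha_n}$ expected queries, where*
$$\alpha_n=\frac{\log_2(4^n-4^{-n})}{2n}<1.$$
*Computing the plans of a WSRE with success probability $9/10$ takes $\Omega(m^{1-1/n})$ queries.*

*Proof.* First consider a game of depth $2n$. For a pure profile $s$, let $\ell(s)$ be the terminal history that disagrees with $s$ at every move. Then $\mathcal D^i(\ell(s)|s)=0$ for all $i$. Along $\ell(s)$, Definition 1 constrains a player only at her first move. If she deviates there toward $\ell(s)$, the next player follows $s$ and leaves that path. Thus whether $s$ is a WSRE does not depend on the payoffs at $\ell(s)$.

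The method is recursive and returns plans together with the payoff vector of their outcome. At depth zero it makes one query. Otherwise, choose one of the $4^n$ histories $\ell$ of length $2n$ uniformly. Solve the subgames at all the others, and attach their outcome payoffs to the tree truncated at depth $2n$. If some pure $s$ with $\ell(s)=\ell$ is a WSRE of the truncated game, use $s$ and skip the subgame at $\ell$. If not, solve that subgame too and use backward induction in the truncated game.

To check correctness, complete a skipped subgame with any pure subgame-perfect equilibrium. No plan enters that subgame. The conditions of Definition 1 inside each subgame hold by construction. Each subgame profile is a Nash equilibrium, so a deviator who enters it gets at most its outcome payoff. The conditions above depth $2n$ therefore follow from those of the truncated game.

Fix the randomness of all $4^n$ possible recursive calls, and let $s$ be a backward induction profile of the resulting truncated game. With probability $4^{-n}$ we have $\ell=\ell(s)$, and then a call is skipped. Whether a particular call is made is independent of its own randomness. The worst-case expected cost thus satisfies $Q(d)\le(4^n-4^{-n})Q(d-2n)$, which proves the upper bound.

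For the lower bound, choose one action independently and uniformly at each last move. It pays the last player $1$, and all other payoffs are $0$. Her plan includes at least $m^{1-1/n}$ last moves and must take the paying action at each. A run with fewer queries is correct with conditional probability at most $1/2$. Success probability $9/10$ therefore requires at least $m^{1-1/n}$ queries with probability at least $4/5$. ∎

## 6 Comparisons with Nash, Sequential and Normal-Form Perfect Equilibria

**Theorem 6.** *The following statements hold for two-player games on $\mathcal T_d$.*

*(i) Finding a Nash outcome takes $\Theta(m^\alpha)$ queries and at most $\log_2m$ bits.*

*(ii) Finding a sequential equilibrium outcome takes $\Theta(m)$ queries and $\Theta(m)$ bits.*

*(iii) In games without ties, the bounds for WSRE in Theorems 2 and 4 also hold for normal-form perfect equilibrium. If ties are allowed, finding a normal-form perfect outcome takes $\Omega(m)$ queries.*

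*Proof.* (i) The outcome $z$ of $\sigma$ satisfies $u^i(z)\ge v^i(h)$ at all its prefixes, so minimax punishments make it a Nash outcome. The players can announce its $d$ actions. Alternatively, $d$ runs of Value find it with $O(\lambda^d)$ expected queries. For the lower bound, take $u^1(z)=x_z=1-u^2(z)$. Every Nash outcome is supported on histories with $x_z=F_d(x)$, so [17] applies.

(ii) Backward induction uses $m$ queries, or one announced action at each of the $m-1$ nonterminal histories. For the lower bound, let the players hold $y,y'$ indexed by the histories $h$ of length $d-2$. Let $h00$ and $h01$ pay $(0,0)$, let $h10$ pay $(-1,0)$, and let $h11$ pay $(2y_h-1,\,2y'_h-1)$.

If $y_h=y'_h=1$, subgame-perfect play after $h$ is $11$ and pays $(1,1)$. Otherwise player 1 takes action $0$ and the payoff is $(0,0)$. The players thus have identical interests at all earlier moves. Every subgame-perfect play ends in $11$ if some $h$ has $y_h=y'_h=1$, and none does otherwise. Apply [10], simulating a query by two bits.

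(iii) Every normal-form perfect outcome is a WSRE outcome [15], so the lower bounds carry over. In a two-player game, a Nash equilibrium in strategies that are not weakly dominated is normal-form perfect [7, Theorem 3.2.2]. It remains to show that a pure WSRE $s$ of a game without ties uses such strategies. The argument is standard; compare Ben-Porath [1].

Let $\rho$ be a mixed strategy of $i$ whose support contains a plan different from that of $s^i$. Choose a shortest history $h$ of $i$ with $\mathcal D^i(h|s)>0$ at which some strategy in the support differs from $s^i$. Let $j$ move toward $h$ and then follow $s^j$. Every strategy in the support reaches $h$ and earns at most $u^i(s|h)$. Those that differ at $h$ earn strictly less, since there are no ties. Hence $\rho$ does not dominate $s^i$. Any other mixed strategy is payoff-equivalent to $s^i$.

Finally, let one unknown terminal history pay $(1,1)$ and all others $(0,0)$. Every strategy that excludes this history is weakly dominated, so it is the only normal-form perfect outcome. Locating it takes $\Omega(m)$ queries. ∎

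## 7 Conclusion

On two-player alternating binary trees without chance, the randomized query and communication costs of finding a WSRE outcome both have exponent $\log_2\frac{1+\sqrt{33}}4$. A method designed for WSRE can therefore improve on reading the whole game by a factor of about $m^{0.246}$, and by no more. This gain requires randomization. It cannot be obtained by computing a sequential equilibrium, and it does not extend to recognizing WSRE outcomes.

A factor of $\log m$ remains between our query bounds, and a polylogarithmic factor between our communication bounds. We have not determined the exponent for three or more players, and our upper bounds do not cover chance moves or imperfect information.
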